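# Which Mechanisms Achieve Differential-Privacy Capacity?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy capacity is the smallest privacy cost per composition compatible with a given distortion. It is known to be approached by specially optimized noise. We ask what can be achieved when the noise is fixed, every noisy answer is public, and only the queries may be designed. We attach an index γ ∈ [0,1] to each mechanism and prove a dichotomy under a mild moment condition. If γ = 1, as for the Gaussian and Laplace mechanisms, adaptive queries achieve the privacy capacity exactly, in every dimension and at every distortion. If γ < 1, as for the staircase mechanism, every query strategy loses a polynomial factor at large distortion, and we determine its exponent. Adaptivity is needed: for scalar queries with vanishing mean-squared error, the best non-adaptive use of Gaussian noise costs four times the capacity, while three rounds remove this factor.**

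## I. Introduction and Problem Formulation

When a differentially private (DP) mechanism [1] is composed $k$ times, its parameter $\varepsilon$ eventually grows at least linearly in $k$. Alghamdi, Asoodeh, Calmon, Kosut and Sankar [2] call the smallest possible slope the *privacy capacity*. For $\mathbb R^m$-valued queries of sensitivity $s$, they prove that it equals

$$
\varepsilon^\star(\alpha,C)=\inf_M\ \sup_{\|x-x'\|\le s}D(M_x\|M_{x'}),\tag{1}
$$

where $M$ ranges over Markov kernels on $\mathbb R^m$ with distortion $\sup_x\mathbb E_{Y\sim M_x}\|Y-x\|^\alpha\le C$.

Problem (1) resembles a rate-distortion problem, because the designer chooses the kernel. We study its channel-coding counterpart. The kernel is given, and the designer chooses what to send through it.

### A. Codes for a Fixed Mechanism

Fix a Markov kernel $W=(W_u)_{u\in\mathcal U}$ between standard Borel spaces. The basic example is the Gaussian mechanism $W_u=\mathcal N(u,1)$.

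**Definition 1.** A *code* for $W$ acts on a query value $x\in[-R,R]^m$ as follows. A finitely valued public seed $V_0$ is drawn independently of $x$. For $j=1,\dots,n$, the code submits $u_j=f_j(x,V_0,\dots,V_{j-1})$, and $V_j\sim W_{u_j}$ is published. An estimate $Y\in\mathbb R^m$ is then computed from the *transcript* $(V_0,\dots,V_n)$. All maps are deterministic and measurable.

The code has *$r$ rounds* if its calls form $r$ consecutive batches, and no input depends on an answer from its own batch.

Thus $W$ is the only source of protection. If private coins or unpublished answers were allowed, the curator could simply sample the optimal noise for (1).

### B. The Privacy Rate of a Code

Let $P_x$ be the law of the transcript. The *distortion* of the code is $\sup_x\mathbb E_x\|Y-x\|^\alpha$, and its *rate* is $\sup_{\|x-x'\|\le s}D(P_x\|P_{x'})$.

The transcript is itself the output of a mechanism, so its rate has the operational meaning established in [2]. Under $k$-fold composition with $\delta_k\to0$, the rate is an asymptotic lower bound on $\varepsilon/k$ [2, Theorem 3]. For suitable $\delta_k\to0$ it is also an upper bound if the privacy loss has uniformly bounded variance [2, Theorem 4]. By the law of large numbers, the same holds if there are only finitely many distinct $P_x$. Every code we construct satisfies one of these conditions.

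The chain rule gives

$$
D(P_x\|P_{x'})=\sum_{j=1}^n\mathbb E_x\,D\big(W_{f_j(x,V_0,\dots,V_{j-1})}\,\big\|\,W_{f_j(x',V_0,\dots,V_{j-1})}\big).\tag{2}
$$

An accountant that charged each call for its own worst pair and worst history would generally report more. Our results concern the actual privacy of the transcript.

### C. Motivation: Is Special Noise Necessary?

Numerical solutions of (1) are the spiky "cactus" distributions [3], [4]. They improve on Gaussian noise and must be recomputed for each $(m,\alpha,C)$. That comparison, however, is with *uncoded* Gaussian noise. In communication, the performance of uncoded transmission says little about the channel itself.

**Problem 1.** *Which mechanisms achieve the privacy capacity after coding, and how much do the others lose?*

### D. Related Literature

Work on large composition has optimized the noise distribution [2]–[6]; see [7] for a survey. Gaussian noise appears there as the optimum for quadratic cost in the limit of vanishing sensitivity [5]. We show that, with coding, it is optimal for every $(m,\alpha,C)$ and every sensitivity. Lou, Bresler and Pananjady [8] convert Laplace outputs into approximately Gaussian ones by post-processing, which leaves the privacy cost of the original release unchanged. To our knowledge, Problem 1 has not been posed before.

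Several ideas in our proofs come from elsewhere. Morris and Strack [9] realize experiments on two hypotheses by stopping a diffusion, at an expected cost given by KL divergences. Bloedel and Zhong [10] study the replication of general experiments by many weak signals. The walk in our Theorem 3 approximates a Doob transform of Brownian motion, in the spirit of these works and of stochastic localization [11]. Our contribution is to identify exactly which fixed kernels can drive such a walk without extra leakage, and to bound every adaptive strategy for the remaining kernels.

The geometric alternative behind our index is a quadratic version of the one between line-fitting and snowflake metric spaces, due to Laakso and to Tyson and Wu [12]. Lemma 1 is modeled on Le Cam's differentiability in quadratic mean. The factor four in Theorem 2 rests on a theorem of Burnashev [13]. Our three-round code combines screening [15] with a confirmation phase [16].

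**Notation and Assumptions.** Logarithms are natural unless marked otherwise, and $s>0$ is fixed. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\min(2,D)$, and we abbreviate $H(W_u,W_{u'})$ to $H(u,u')$.

**Assumption 1.**

(i) Some two distinct laws $W_u,W_{u'}$ have finite KL divergence in both directions.

(ii) There is a constant $K$ such that, whenever $H^2(u,u')\le1/K$,
$$
\mathbb E_{W_u}\Big[\log^2\frac{dW_u}{dW_{u'}}\Big]\le K\,H^2(u,u').
$$

Part (ii) is a scale-sensitive form of the variance condition in [2]. It holds for Gaussian noise. It also holds whenever Hellinger-close pairs have uniformly bounded log-likelihood ratios, and hence for every additive pure-DP mechanism with a density.

## II. Main Result: A Mechanism Achieves Capacity or Misses It Polynomially

### A. Definition of Coded Capacity

**Definition 2.** The *coded capacity* of $W$ is
$$
\varepsilon_W(\alpha,C)=\sup_{R>0}\ \inf\{\text{rate of a code on }[-R,R]^m\text{ with distortion at most }C\}.
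$$
Restricting to $r$-round codes defines $\varepsilon_W^{(r)}(\alpha,C)$.

We let the code depend on $R$ so that mechanisms with bounded likelihood ratios are included. Remark 1 removes this dependence for Gaussian and Laplace noise.

### B. The Index of a Mechanism

Let $\Lambda_g$ be the smallest constant such that
$$
H^2(u_0,u_g)\le\Lambda_g\sum_{i=1}^gH^2(u_{i-1},u_i)\qquad\text{for all }u_0,\dots,u_g\in\mathcal U.\tag{3}
$$
Then $1\le\Lambda_g\le g$. Repeating a point shows that $\Lambda_g$ is nondecreasing, and cutting a chain into blocks gives $\Lambda_{gg'}\le\Lambda_g\Lambda_{g'}$. The following limit therefore exists and equals the infimum.

**Definition 3.** The *index* of $W$ is
$$
\gamma=\lim_{g\to\infty}\frac{\log\Lambda_g}{\log g}=\inf_{g\ge2}\frac{\log\Lambda_g}{\log g}\in[0,1].
$$

**Example 1.** Suppose $\mathcal U$ is an interval and $H^2(u,u')\asymp\min(|u-u'|^p,1)$ with $1\le p\le2$. Hölder's inequality and equally spaced chains give $\gamma=p-1$.

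- Gaussian noise, Laplace noise, and a coin of adjustable bias $u\in[1/3,2/3]$ have $\gamma=1$.
- Staircase noise [17] has jumps, so $p=1$ and $\gamma=0$. Randomized response also has $\gamma=0$, since $\Lambda_g$ is bounded.
- Noise with density proportional to $e^{-|z|^\beta}$, $0<\beta<1/2$, has $p=1+2\beta$ (see [18, Ch. VI]), so $\gamma=2\beta$. Hence every index occurs.

### C. Statement of the Main Theorem

**Theorem 1.** *Let $W$ satisfy Assumption 1 and have index $\gamma$.*

*(a) If $\gamma=1$, then for all $m\ge1$ and $\alpha,C>0$,*
$$
\varepsilon_W(\alpha,C)=\varepsilon^\star(\alpha,C).
$$

*(b) For any $\gamma$, and all $m\ge1$ and $\alpha>0$,*
$$
\varepsilon_W(\alpha,C)=C^{-(1+\gamma)/\alpha+o(1)}\qquad\text{as }C\to\infty.
$$

Applying both parts to Gaussian noise gives $\varepsilon^\star=C^{-2/\alpha+o(1)}$. Consequently,
$$
\varepsilon_W/\varepsilon^\star=C^{(1-\gamma)/\alpha+o(1)}.
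$$
So if $W$ stays within a constant factor of capacity as $C\to\infty$ for one pair $(m,\alpha)$, then it achieves capacity exactly for all $(m,\alpha,C)$. Coding also reverses a familiar ranking. Staircase noise beats Laplace noise for a single pure-DP release [17], but only Laplace noise achieves capacity at every distortion.

Our second result shows that part (a) requires adaptivity.

**Theorem 2.** *Let $W_u=\mathcal N(u,1)$, $m=1$ and $\alpha\ge2$. Then*
$$
\lim_{C\to0}\frac{\varepsilon_W^{(1)}(\alpha,C)}{\varepsilon^\star(\alpha,C)}=4,\qquad
\lim_{C\to0}\frac{\varepsilon_W^{(3)}(\alpha,C)}{\varepsilon^\star(\alpha,C)}=1.
$$

## III. Proofs of the Main Theorems

### A. Preliminary Results

We use three elementary facts. First, $\varepsilon^\star(\alpha,\cdot)$ is finite, and it is convex because kernels can be mixed. It is therefore continuous on $(0,\infty)$.

Second, perturbing an estimate by a vector whose $\alpha$-th moment tends uniformly to zero raises a finite distortion by $o(1)$. This follows from Minkowski's inequality for $\alpha\ge1$ and from subadditivity for $\alpha<1$.

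Third, for densities $p,q$ and $\ell=\log(p/q)$,
$$
D(p\|q)=\int(p\ell-p+q)=\int\kappa(\ell)(\sqrt p-\sqrt q)^2,\qquad
\kappa(\ell)=\frac{\ell e^\ell-e^\ell+1}{(e^{\ell/2}-1)^2}.\tag{4}
$$
Here $\kappa$ is continuous, $\kappa(0)=2$, and $\kappa_B:=\sup_{\ell\le B}\kappa(\ell)<\infty$. On $\{\ell>B\}$, with $B>0$, the integrand is at most $p\ell^2/B$. For a pair covered by Assumption 1(ii), this region thus contributes at most $KH^2/B$. In particular,
$$
D(W_u\|W_{u'})\le(\kappa_1+K)H^2(u,u')\quad\text{if }H^2(u,u')\le1/K.\tag{5}
$$

We now show that index one provides a family of inputs that behaves like small Gaussian shifts. No smoothness of $W$ is assumed.

**Lemma 1.** *Let $W$ satisfy Assumption 1 with $\gamma=1$, and let $T\ge1$ and $\eta>0$. There are $\tau>0$, a step function $u:[-T,T]\to\mathcal U$, and a statistic $\xi$ with $|\xi|\le\eta$ such that, for all $t,t'\in[-T,T]$,*
$$
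|\mathbb E_t\xi-t\tau^2|\le\eta\tau^2,\qquad|\mathbb E_t\xi^2-\tau^2|\le\eta\tau^2,\tag{6}
$$
$$
D(W_{u(t)}\|W_{u(t')})\le\big(\tfrac12(t-t')^2+\eta\big)\tau^2.\tag{7}
$$
*Here $\mathbb E_t$ denotes expectation under $W_{u(t)}$.*

*Proof.* We build these objects for each integer $N\ge T$. Asymptotic notation refers to $N\to\infty$ and is uniform in $|t|,|t'|\le T$.

*Step 1: an almost straight chain.* Put $G=N^2$. For a chain $u_{-G},\dots,u_G$, let $r_i\in L^2$ be the square root of the density of $W_{u_i}$ with respect to a common dominating measure. Let $d_i=r_i-r_{i-1}$, and let $\bar d$ be the average of these $2G$ increments.

Since $\gamma=1$, we have $\Lambda_{2G}=2G$. By taking a chain that nearly attains equality in (3), we can arrange that $\bar d\ne0$ and
$$
\sum_i\|d_i-\bar d\|^2=\sum_i\|d_i\|^2-2G\|\bar d\|^2\le\|\bar d\|^2/G.
$$
Cauchy–Schwarz then gives $\|r_i-r_0-i\bar d\|\le\|\bar d\|$ for all $i$.

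Set $r=r_0$, $h=N\bar d$ and $\tau=2\|h\|$. For $|t|\le N$, set $u(t)=u_{\lfloor Nt\rfloor}$ and $r(t)=r_{\lfloor Nt\rfloor}$. Then
$$
\|r(t)-r-th\|\le\tau/N.\tag{8}
$$
Also $2G\|\bar d\|\le\sqrt2$, so $\tau\le\sqrt2/N$.

*Step 2: positivity forces a small score.* Since $r(\pm N)\ge0$, inequality (8) yields $\|(N|h|-r)_+\|\le2\tau/N$. On $E=\{N|h|>2r\}$ we have $N|h|/2\le N|h|-r$. Hence $\|h1_E\|\le4\tau/N^2$.

Define $\psi=2h/r$ on $E^c\cap\{r>0\}$, and $\psi=0$ elsewhere. Then $|\psi|\le4/N$, $\|r\psi\|=(1+o(1))\tau$, and
$$
\Delta_t:=r(t)-r=\tfrac t2r\psi+e_t,\qquad\|e_t\|=o(\tau).\tag{9}
$$

*Step 3: moments.* Expanding $\|r+\Delta_1\|^2=1$ gives
$$
\mathbb E_0\psi=-2\langle r,e_1\rangle-\|\Delta_1\|^2=o(\tau).
$$
Put $\xi=\psi-\mathbb E_0\psi$, so that $|\xi|\le8/N$. By (9),
$$
\mathbb E_t\xi=\int\psi\Delta_t(2r+\Delta_t)=t\tau^2+o(\tau^2),
$$
$$
\mathbb E_t\xi^2=\|r\psi+\psi\Delta_t-(\mathbb E_0\psi)r(t)\|^2=\tau^2+o(\tau^2).
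$$

*Step 4: divergence.* Let $p=r(t)^2$ and $q=r(t')^2$. By (9), $H^2(p,q)=\frac14(t-t')^2\tau^2+o(\tau^2)$, and
$$
\sqrt p-\sqrt q=\tfrac12(t-t')\psi\sqrt p+e',\qquad\|e'\|=o(\tau).
$$
Fix $\zeta>0$. On $\{|\ell|>\zeta\}$, the left side has absolute value at least $(1-e^{-\zeta/2})\sqrt p$. For large $N$, the first term on the right is at most half of this in absolute value. Hence $|\sqrt p-\sqrt q|\le2|e'|$ on that set.

For fixed $B>\zeta$ and large $N$, equation (4) now gives
$$
D(p\|q)\le\Big(\max_{|\ell|\le\zeta}\kappa(\ell)+\frac KB\Big)H^2(p,q)+4\kappa_B\|e'\|^2.
$$
Choosing $\zeta$ small, $B$ large, and then $N$ large proves (6) and (7). □

The next theorem says that such a $W$ can imitate any finite mechanism. Although all intermediate answers are published, the leakage is asymptotically that of the target, for all pairs of inputs at once.

**Theorem 3.** *Let $W$ satisfy Assumption 1 with $\gamma=1$. Let $Q$ be a kernel between finite sets with all entries positive. For every $\eta'>0$ there is a code on the input set of $Q$ whose output is within $\eta'$ of $Q_x$ in total variation for each $x$, and whose transcript satisfies*
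$$
D(P_x\|P_{x'})\le D(Q_x\|Q_{x'})+\eta'\qquad\text{for all }x,x'.
$$

*Proof.* First let $Q_x=\mathrm{Bernoulli}(q_x)$. Define
$$
a_x(\theta)=\theta q_x+(1-\theta)(1-q_x),\qquad b_x=a_x'/a_x.
$$
All the $a_x$ are positive on some compact neighborhood $I$ of $[0,1]$. Apply Lemma 1 with $T\ge\max_{x,\,\theta\in I}|b_x(\theta)|$ and a small $\eta$. Implied constants below depend only on $Q$.

Start from $\theta_0=1/2$. While $\theta_j\in(0,1)$, submit $u(b_x(\theta_j))$ and set
$$
\theta_{j+1}=\theta_j+\xi(V_{j+1}).
$$
The state $\theta_j$ is a function of the transcript. At the exit time $\sigma$, output $1$ if $\theta_\sigma\ge1$, and output $0$ otherwise. Note that $\theta_\sigma$ is within $\eta$ of $\{0,1\}$.

Let $\mathcal A_xF=b_xF'+\frac12F''$. We use Taylor's formula, (6), and the bound $\mathbb E_t|\xi|^3\le2\eta\tau^2$. For each of the smooth functions $F$ chosen below, they give
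$$
\mathbb E_xF(\theta_{\sigma\wedge n})-F(\tfrac12)=\tau^2\,\mathbb E_x\sum_{j<\sigma\wedge n}\big(\mathcal A_xF(\theta_j)+O(\eta)\big).\tag{10}
$$
Since $a_x$ is affine, $\mathcal A_xF=(a_xF)''/(2a_x)$. We make three choices of $F$.

- For $F=\theta^2/a_x$, we have $\mathcal A_xF=1/a_x\ge1$ on $[0,1]$. Hence $\tau^2\mathbb E_x\sigma=O(1)$, and we may let $n\to\infty$ in (10).
- For $F=\theta/a_x$, we have $\mathcal A_xF=0$, with $F(0)=0$, $F(\frac12)=1$ and $F(1)=1/q_x$. Hence the output is $1$ with probability $q_x+O(\eta)$.
- For $F=\log(a_x/a_{x'})$, we have $\mathcal A_xF=\frac12(b_x-b_{x'})^2$ and $F(\frac12)=0$.

With the last choice, (2), (7) and (10) give
$$
\begin{aligned}
D(P_x\|P_{x'})&\le\mathbb E_xF(\theta_\sigma)+O(\eta)\\
&=q_x\log\frac{q_x}{q_{x'}}+(1-q_x)\log\frac{1-q_x}{1-q_{x'}}+O(\eta).
\end{aligned}
$$
To obtain a fixed length, stop after $\lceil1/(\eta\tau^2)\rceil$ calls, padding shorter runs with a constant input. This cannot increase the divergence. By Markov's inequality, it changes the output probabilities by $O(\eta)$.

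Now let the output set be $\{1,\dots,J\}$. For $y=1,\dots,J-1$ in turn, simulate a coin of bias $Q_x(y)/Q_x(\{y,\dots,J\})$. Stop and output $y$ at the first success, and output $J$ if there is none.

By the chain rule, the transcript divergence is the sum of the stage divergences, each weighted by the probability of reaching that stage under $x$. The same formula with exact coins equals $D(Q_x\|Q_{x'})$. There are finitely many stages, so letting $\eta\to0$ completes the proof. □

### B. Proof of the Dichotomy: Converse

**Theorem 4.** *Let $W$ be any nonconstant kernel. Then $\varepsilon_W(\alpha,C)\ge\varepsilon^\star(\alpha,C)$. Moreover, if $g$ is a power of two with $(gs/2)^\alpha\ge16C$, then*
$$
\varepsilon_W(\alpha,C)\ge\frac1{512\,(1+\log_2g)^2\,g\Lambda_g}.\tag{11}
$$

*Proof.* For the first claim, assume $\varepsilon_W<\infty$. Take a code on $[-R,R]^m$ with distortion at most $C$ and rate at most $\varepsilon_W+1/R$. Let $\Pi$ be the projection onto this cube.

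Given any $x\in\mathbb R^m$, publish $X_0=x+\lambda Z$, where $Z\sim\mathcal N(0,I_m)$. Run the code on $\Pi(x-X_0)$, and add $X_0$ to its estimate. Since $\Pi$ is a contraction, the resulting mechanism has rate at most $\varepsilon_W+1/R+s^2/(2\lambda^2)$.

Its error is the error of the code plus $\Pi(-\lambda Z)+\lambda Z$. Its distortion is therefore at most $C+o(1)$ as $R\to\infty$. Let $R\to\infty$, use the continuity of $\varepsilon^\star$, and then let $\lambda\to\infty$.

For (11), take $R\ge gs$ and a code of rate $\varepsilon$ and distortion at most $C$. Let $P_i$ be its transcript law at $x_i=(is,0,\dots,0)$, for $0\le i\le g$. We cannot simply sum (3) over the calls, because different pairs of inputs weight the histories differently. We therefore stop the code before these weights separate.

Let $\mu$ be the average of the $P_i$. Let $p_i^j$ be the density of $P_i$ with respect to $\mu$ on the history $(V_0,\dots,V_j)$, so that $p_i^0=1$. Let $\sigma$ be the first $j$ at which some $p_i^j$ lies outside $[1/4,4]$, with $\sigma=n$ if there is no such $j$. Put $\rho_i=\sqrt{p_i^\sigma}\in L^2(\mu)$.

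Write $u_{j+1}(i)$ for the next input submitted at $x_i$. On $\{j<\sigma\}$,
$$
\mathbb E_\mu\Big[\sqrt{p_i^{j+1}p_{i'}^{j+1}}\ \Big|\ V_0,\dots,V_j\Big]
=\sqrt{p_i^jp_{i'}^j}\,\Big(1-\tfrac12H^2\big(u_{j+1}(i),u_{j+1}(i')\big)\Big).
$$
Telescoping gives
$$
\|\rho_i-\rho_{i'}\|^2=\mathbb E_\mu\sum_{j<\sigma}\sqrt{p_i^jp_{i'}^j}\;H^2\big(u_{j+1}(i),u_{j+1}(i')\big).
$$
Every weight in this sum lies in $[1/4,4]$. Applying (3) inside the sum yields
$$
\|\rho_i-\rho_{i+d}\|^2\le16\Lambda_d\sum_{l=i+1}^{i+d}\|\rho_{l-1}-\rho_l\|^2\le16\,d\Lambda_d\,\varepsilon,\tag{12}
$$
where the last step uses $H^2\le D$ and data processing.

Let $S=\max_i|\rho_i-\rho_0|$. We bound it by the Rademacher–Menshov argument. Each interval $[0,i]$ splits into dyadic intervals of distinct lengths, so
$$
S\le\sum_{d\in\{1,2,4,\dots,g\}}\Big(\sum_{l=0}^{g/d-1}|\rho_{(l+1)d}-\rho_{ld}|^2\Big)^{1/2}.
$$
By (12),
$$
\|S\|\le4(1+\log_2g)\sqrt{g\Lambda_g\varepsilon}.\tag{13}
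$$

The numbers $\rho_i^2$ average to one. Hence on $\{S\le1/4\}$ every $\rho_i$ lies in $[1/2,3/2]$. On this event no exit has occurred, so $\sigma=n$ and $p_0^n,p_g^n\ge1/4$.

Every estimate is at distance at least $gs/2$ from $x_0$ or from $x_g$. Adding the distortions at these two inputs gives
$$
2C\ge\tfrac14(gs/2)^\alpha\,\mu(S\le\tfrac14)\ge4C\,\mu(S\le\tfrac14).
$$
Thus $\mu(S>1/4)\ge1/2$, and so $\|S\|^2\ge1/32$. Together with (13), this proves (11). □

Taking $g\asymp C^{1/\alpha}$ and using $\Lambda_g=g^{\gamma+o(1)}$ gives the lower bound in Theorem 1(b).

### C. Proof of the Dichotomy: Achievability

**Theorem 5.** *Under Assumption 1, if $\gamma=1$, then $\varepsilon_W(\alpha,C)\le\varepsilon^\star(\alpha,C)$.*

*Proof.* Fix $R$ and $\varepsilon>\varepsilon^\star(\alpha,C)$. By continuity, some kernel $M$ has rate below $\varepsilon$ and distortion strictly below $C$.

For small $\zeta>0$, let $\tilde x$ be a nearest point to $(1-\zeta)x$ in a finite $(\zeta s/2)$-net of $[-R,R]^m$. If $\|x-x'\|\le s$, then $\|\tilde x-\tilde x'\|\le s$. Also, $\tilde x\to x$ uniformly on the cube as $\zeta\to0$. So for small $\zeta$, the kernel $x\mapsto M_{\tilde x}$ still has rate below $\varepsilon$ and distortion below $C$.

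Project its output onto the cube and round it to a fine finite grid. With a small probability, replace the result by a uniformly random grid point. These steps are post-processing, and they can be made to keep the distortion below $C$.

We now have a finite kernel with positive entries and input $\tilde x$. The loss is bounded on the cube, so Theorem 3 gives a code of rate below $\varepsilon$ and distortion below $C$. □

**Remark 1.** For Gaussian or Laplace $W$, the coarse release in the proof of Theorem 4 can be made by $W$ itself, by submitting the coordinates of $x/\lambda$. Its rate vanishes as $\lambda\to\infty$. Prefixing it to the codes above, designed for a distortion slightly below $C$, gives finite codes that approach capacity on all of $\mathbb R^m$.

**Theorem 6.** *Under Assumption 1, $\varepsilon_W^{(1)}(\alpha,C)\le C^{-(1+\gamma)/\alpha+o(1)}$ as $C\to\infty$.*

*Proof.* Coding each coordinate separately changes the rate and distortion by factors depending only on $m$ and $\alpha$. So let $m=1$.

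For every large $g$ there is a chain with $A:=H^2(u_0,u_g)>0$ and
$$
\sum_{i=1}^g\big[D(W_{u_{i-1}}\|W_{u_i})+D(W_{u_i}\|W_{u_{i-1}})\big]=O(Ag^{-\gamma}).\tag{14}
$$
If $\gamma=0$, take a chain with one jump, between the inputs in Assumption 1(i). If $\gamma>0$, take a chain with $\sum_iH^2(u_{i-1},u_i)\le2A/\Lambda_g\le2Ag^{-\gamma}$ and apply (5). Extend the chain by $u_i=u_0$ for $i<0$ and $u_i=u_g$ for $i>g$.

Let $z=\lfloor x/s\rfloor$, and let the seed $V_0$ be uniform on $\{0,\dots,g-1\}$. For each integer $l$, submit $u_{z-V_0-lg}$ exactly $\lceil1/A\rceil\le3/A$ times. Only finitely many $l$ give an input that depends on $x\in[-R,R]$, and we omit the others.

Neighboring values of $x$ change $z$ by at most one. As $(V_0,l)$ varies, the subscript $z-V_0-lg$ takes each integer value once. By (2) and (14), the rate is $O(g^{-1-\gamma})$.

Now fix the seed and two values $z\ne z'$. For at least $|z-z'|/g-2$ values of $l$, one of them submits $u_0$ and the other submits $u_g$. Each such $l$ multiplies the Hellinger affinity of the transcripts by $(1-A/2)^{\lceil1/A\rceil}\le e^{-1/2}$. The maximum-likelihood estimate therefore satisfies
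$$
\Pr\nolimits_z(\hat z=z')\le e^{1-|z-z'|/(2g)}.
$$
Summing over $|z-z'|>4g\log g$ shows that $Y=s\hat z$ has distortion $O((g\log g)^\alpha)$, uniformly in $R$. We may thus take $g=C^{1/\alpha-o(1)}$. □

Theorems 4–6 together prove Theorem 1.

### D. Proof of Theorem 2: The Role of Adaptivity

Put $L=\log(1/C)$. We use the following published result.

**Theorem 7** (Burnashev [13, Theorem 3], in the normalization of [14, eq. (20)]). *Let $\alpha\ge2$. Suppose $v\in[0,1]$ is estimated from $f(v)+\mathcal N(0,I_n)$, where $\frac12\|f(v)\|^2\le\mathcal E$ for all $v$. As $\mathcal E\to\infty$, uniformly in $n$, $f$ and the estimator,*
$$
\sup_v\mathbb E|\hat v-v|^\alpha\ge\exp\Big(-\Big(\frac{\alpha}{2(1+\alpha)}+o(1)\Big)\mathcal E\Big).
$$

*A lower bound on capacity.* Let $M$ have distortion at most $C$, and put $w=(CL)^{1/\alpha}$. There are $\Omega(1/w)$ disjoint intervals $[x-w,x+w]$ with $x\in[s/2,s]$. By Markov's inequality, their union has $M_0$-probability $O(C)$. So one of them has $M_0$-probability $O(Cw)$, while its $M_x$-probability is at least $1-1/L$. Data processing gives
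$$
\varepsilon^\star(\alpha,C)\ge(1+1/\alpha-o(1))L.\tag{15}
$$

*Converse for one round.* Suppose that, along a sequence $C\to0$, there are one-round codes with $R\ge s$, distortion at most $C$, and rate at most $bL$, where $b>0$ is constant. Given the seed $\omega$, the transcript is $\mathcal N(f_\omega(x),I_n)$.

Let $X$ be uniform on $[0,s]$, and let $\bar f_\omega$ be the mean of $f_\omega(X)$. Averaging the rate constraint over independent pairs $X,X'$ gives
$$
\mathbb E\,\tfrac12\|f_\omega(X)-\bar f_\omega\|^2\le bL/2.
$$
Fix $\eta>0$ and set $c=\eta/(2+2\eta)$. By Markov's inequality, with probability at least $c$ the pair $(\omega,X)$ has both energy $\frac12\|f_\omega(X)-\bar f_\omega\|^2\le(1+\eta)bL/2$ and conditional distortion at most $C/c$. For some seed, both bounds therefore hold on a compact set $\mathcal S$ of measure at least $cs/2$.

As in [14], we collapse $\mathcal S$ to an interval. The function $F(y)=|\mathcal S\cap(-\infty,y]|/|\mathcal S|$ is $2/(cs)$-Lipschitz and maps $\mathcal S$ onto $[0,1]$. Encode $v$ by $f_\omega(x)-\bar f_\omega$, where $x$ is the least point of $\mathcal S$ with $F(x)=v$, and estimate $v$ by $F(Y)$. This has distortion $O(C)$. Applying Theorem 7 and letting $\eta\to0$ gives $b\ge4(1+1/\alpha)$.

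*Reduction to sending an index.* Let $\Delta=(C/2)^{1/\alpha}$, $J=\lceil L/\Delta\rceil$ and $\iota=\lfloor x/\Delta\rfloor\bmod J$. In the first round, submit $x$ and obtain $x+Z$, at rate $s^2/2$. Given a guess $\hat\iota$ based on the other calls, output the point of $\Delta(\hat\iota+J\mathbb Z)$ nearest to $x+Z$.

The error is always at most $|Z|+J\Delta$. For small $C$, it is at most $\Delta$ whenever $\hat\iota=\iota$ and $|Z|\le L/4$. Hence the distortion is at most
$$
C/2+O(L^\alpha)\Pr(\hat\iota\ne\iota)+e^{-\Omega(L^2)}.
$$
Fix $\eta>0$ and put $B=(1+1/\alpha+\eta)L$. Since $\log J=(1/\alpha+o(1))L$, it suffices to ensure $\Pr(\hat\iota\ne\iota)\le2Je^{-B}$.

*One round.* For each $i\in\{0,\dots,J-1\}$, submit $2\sqrt B\,1\{\iota=i\}$, and select the index with the largest answer. Each wrong index beats the true one with probability at most $e^{-B}$. These calls have rate $4B$.

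*Three rounds.* Proceed as follows, padding unused calls with zeros.

1. For each $i$, submit $L^{1/4}1\{\iota=i\}$. Retain $i$ if its answer exceeds $L^{1/4}/2$.
2. For each retained $i$, submit $(\sqrt{2B}+L^{1/4})1\{\iota=i\}$. If some answer exceeds $\sqrt{2B}$, select the first such index.
3. Otherwise, run the one-round scheme.

Each of the last two rounds selects a wrong index with probability at most $Je^{-B}$.

To bound the rate, fix the true index $\iota$ and an alternative $\iota'$. In (2), round 1 contributes $\sqrt L$. In round 2, only the calls for $\iota$ and $\iota'$ contribute, and $\iota'$ is retained with probability $o(1)$. That round therefore contributes at most $(1+o(1))B$. Round 3 is reached with probability $o(1)$ and contributes $o(B)$. The total rate is at most $(1+o(1))B$.

Letting $\eta\to0$, and using (15) and Theorem 4, we obtain
$$
\varepsilon^\star\sim\varepsilon_W^{(3)}\sim(1+1/\alpha)L,\qquad\varepsilon_W^{(1)}\sim4(1+1/\alpha)L.
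$$
This proves Theorem 2. □

## IV. Concluding Remarks

Privacy capacity can be reached by designing the queries while leaving the noise fixed. Under Assumption 1, a mechanism allows this at every distortion exactly when its index is one. For every other mechanism, the index gives the exponent of the loss.

We have not optimized the number of calls, and we make no claim of computational efficiency. It remains open how many calls are needed to come within a given gap of capacity. We also do not know the analogue of Theorem 2 for two rounds of Gaussian noise or for one round of Laplace noise.
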